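\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Exact worst-case recovery bounds for the noise-aware $\ell_q$ model under mutual coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter studies the largest possible distance between an $N$-sparse signal and a global solution of the noise-aware $\ell_q$ $(0<q\le1)$ model, given the coherence $M$, the noise level $\epsilon$ and the tolerance $\sigma\ge\epsilon$. We bound this distance by known quantities on the whole range $\Delta:=1-(2N-1)M>0$. Under an explicit condition, it equals $(\epsilon+\sigma)/\sqrt{1-(N-1)M}$ for every $q$. The condition holds for all $\sigma\ge\epsilon$ if $N\le0.1329(1+1/M)$, and on the whole range if $\sigma\ge2\epsilon/\Delta^2$. It is also necessary when $q\le1/2$ and $N$ is large. We further find the limit of the worst-case error for small $q$ and large $N$. For fixed $q<1$, we show that this error is asymptotic to $q(\sigma-\sqrt{\sigma^2-\epsilon^2})/\Delta$ as $\Delta\to0$ and $N\Delta\to\infty$. In that regime, with $\sigma=\epsilon$, the $\ell_q$ model is better than the $\ell_1$ model for $q<0.3002\ldots$ and worse for $0.3002\ldots<q<1$.
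\end{abstract}

\section{Introduction}
Let $A\in\mathbb R^{m\times n}$ be a dictionary with unit columns $A_i$, and let $x_0\in\mathbb R^n$ have $N\ge1$ nonzero entries. From an observation $y=Ax_0+w$ with $\|w\|_2\le\epsilon$, one estimates $x_0$ by a global solution $x^*$ of
\begin{equation}\label{Pq}
(P_{q,\sigma}):\quad \min_x\ \|x\|_q\quad\text{s.t.}\quad\|y-Ax\|_2\le\sigma ,
\end{equation}
where $\sigma\ge\epsilon>0$. The choice $q=0$ counts nonzero entries, $q=1$ gives the convex relaxation, and $0<q<1$ gives the non-convex models between them. About the dictionary we assume only that its {\it mutual coherence} $\max_{i\ne j}|A_i^TA_j|$ is at most $M>0$. Put
\[
d=1-(N-1)M,\qquad \Delta=1-(2N-1)M,\qquad \nu=\frac{NM}{1+M}.
\]

The following estimates of the form $\|x^*-x_0\|_2\le C(\epsilon+\sigma)$ are known.

1. Donoho, Elad and Temlyakov \cite{DET} obtained $C=\Delta^{-1/2}$ for $q=0$ when $\nu<1/2$, and $C=(1-(4N-1)M)^{-1/2}$ for $q=1$ when $\nu<1/4$.

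2. For $q=1$, Tseng \cite{Tseng} relaxed the sparsity condition, and Cai, Wang and Xu \cite{CWX} reached the sharp condition $\nu<1/2$, that is, $\Delta>0$. The constant has order $1/\Delta$. For $\sigma=\epsilon$ it is given in \cite[Theorem 2.4]{LC} as $C=\sqrt{2(1+(N-1)M)}/\Delta$.

3. For $0<q\le1$, Dong, Yang and Dai \cite{DYD} obtained $C=(1+M-4^{1/q}\gamma^{2-2/q}NM)^{-1/2}$ whenever the bracket is positive. Here $\gamma$ must satisfy $(\gamma N)^{1/q-1}\|e\|_1\le\|e\|_q$ for the unknown error $e=x^*-x_0$. They argued from this bound that $q<1$ may be preferable to $q=1$ in the worst case.

Other coherence guarantees for $q<1$ appear in \cite{GN,PSB}, and the two models are compared for random matrices in \cite{ZMW}.

The usual route to such estimates keeps two facts about $e$: $\|Ae\|_2\le\epsilon+\sigma$, and $\|e_{\mathcal S^c}\|_q\le\|e_{\mathcal S}\|_q$ with $\mathcal S$ the support of $x_0$. These facts cannot give $C<\Delta^{-1/2}$, as a constant vector on $2N$ columns with inner products $-M$ shows. We study instead the true worst-case error
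\[
W_q=\sup\|x^*-x_0\|_2 .
\]
Here $M,N,\epsilon,\sigma$ are fixed, and the supremum runs over all $m,n,A,x_0,w$ as above and all global solutions of \eqref{Pq}.

Our main contribution is the identity
\begin{equation}\label{oracle}
W_q=\frac{\epsilon+\sigma}{\sqrt{1-(N-1)M}}\qquad(0<q\le1),
\end{equation}
which holds whenever $\Delta>0$ and
\begin{equation}\label{R}
(\Delta/d)^2(\epsilon+\sigma)^2\ \ge\ \epsilon\,\bigl(\epsilon+(2-\nu)\sigma\bigr).
\end{equation}
The right side of \eqref{oracle} is the bound one would have if the support were known. For $q=1$, bounds of this kind follow from the support recovery results of \cite{DET,Tropp}, but with a ratio $\sigma/\epsilon$ that grows with $N$ at fixed $\nu$. We know of no earlier determination of $W_q$ for $0<q<1$. We also give a $\gamma$-free bound on the whole range $\Delta>0$, prove that \eqref{R} is sharp, and find the exact asymptotics of $W_q$ for small $q$ and for small $\Delta$.

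The proof compares $x^*$ with points obtained by moving all its wrong entries onto $\mathcal S$ at once. Exchanges of single coordinates are a familiar source of optimality conditions \cite{BE}. The projection onto the true support comes from the $\ell_1$ analysis in \cite{Tropp}. As in \cite{DYD}, we measure the spread of the error by a ratio of norms, but this ratio is eliminated from the final bounds.

Section II collects the lemmas. Section III proves the main theorem, examines its sharpness and compares the models. Section IV concludes.

\section{Some preparatory lemmas}
From now on $0<q\le1$ and $\Delta>0$. We write $\Sigma=\epsilon+\sigma$ and $c=NM/d=\nu/(1-\nu)\in(0,1)$, so that
\[
1+M=d(1+c),\qquad \Delta=d(1-c),\qquad 1-\nu=1/(1+c).
\]
Let $Q(v)=(1+M)\|v\|_2^2-M\|v\|_1^2$. We say that $v'$ lies between $0$ and $v$ if $v_i'=t_iv_i$ with $t_i\in[0,1]$ for all $i$. The case $v'=0$ of the first lemma is the basic estimate of \cite{DET}.

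\begin{lemma}\label{coh}
If $v'$ lies between $0$ and $v$, then $\|Av\|_2^2-\|Av'\|_2^2\ge Q(v)-Q(v')$. In particular $\|Av\|_2^2\ge Q(v)$, and $\|Av\|_2^2\ge d\|v\|_2^2$ if $v$ is $N$-sparse.
\end{lemma}
\begin{IEEEproof}
All entries of $E=A^TA-(1+M)I$ have modulus at most $M$. Hence
\[
\sum_{i,j}E_{ij}v_iv_j(1-t_it_j)\ge-M(\|v\|_1^2-\|v'\|_1^2),
\]
which is the first claim. The last claim uses $\|v\|_1^2\le N\|v\|_2^2$.
\end{IEEEproof}

The next lemma is a form of a known extremal property of entropies \cite{HT,BS}. We include a proof.

\begin{lemma}\label{compress}
Let $z\ne0$ be a vector of any length with $\|z\|_1^2\le N\|z\|_2^2$. There is $x\in\mathbb R_+^N$ with $\|x\|_1=\|z\|_1$, $\|x\|_2=\|z\|_2$ and $\|x\|_q\le\|z\|_q$.
\end{lemma}
\begin{IEEEproof}
Put $Z=\|z\|_1$. For $t\in[Z/N,Z]$ let $x_i=\min\{t,(Z-(i-1)t)_+\}$, $1\le i\le N$. Then $\|x\|_1=Z$, and $\|x\|_2^2$ moves continuously from $Z^2/N$ to $Z^2$. Fix $t$ with $\|x\|_2=\|z\|_2$. The vector $x$ has $j=\lfloor Z/t\rfloor$ entries equal to $t$ and at most one other nonzero entry.

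Let $D(r)=\#\{i:|z_i|>r\}-\#\{i:x_i>r\}$. Then $\int_0^\infty D\,dr=\int_0^\infty rD\,dr=0$. Let $r_0$ be the minimum of $t$ and the $(j+1)$-th largest $|z_i|$, which we take to be $0$ if it does not exist. We have $D\ge0$ on $(0,r_0)$, $D\le0$ on $(r_0,t)$ and $D\ge0$ on $(t,\infty)$. If $r_0\in\{0,t\}$, the two vanishing integrals force $D=0$ almost everywhere, and $\|x\|_q=\|z\|_q$. Otherwise let $l$ be the affine function that agrees with the convex function $r^{q-1}$ at $r_0$ and $t$. Then
\[
\|z\|_q^q-\|x\|_q^q=q\int_0^\infty\bigl(r^{q-1}-l(r)\bigr)D(r)\,dr\ge0,
\]
because the two factors have the same sign.
\end{IEEEproof}

This leads to the exchange lemma on which the main theorem rests.

\begin{lemma}\label{exchange}
Let $z$ be as in Lemma \ref{compress}, and let $h\in\mathbb R^N$ satisfy $\|z\|_1\le\|h\|_1$. There is $z'$ between $0$ and $h$ with $\|z'\|_q\le\|z\|_q$ and
\[
Q(h)-Q(h-z')\ge\frac{2d}{N}\|h\|_1\|z\|_1-Q(z).
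\]
\end{lemma}
\begin{IEEEproof}
We may assume $h_1\ge\dots\ge h_N\ge0$. Put $\bar h=\|h\|_1/N$ and $f(x)=2d\bar h\|x\|_1-Q(x)$. Take $x$ from Lemma \ref{compress}, in nonincreasing order. The right side of the claim equals $f(x)$. On the set $\{x\ge0:\|x\|_1\le N\bar h\}$,
\[
\partial_if=2\bigl(d\bar h+M\|x\|_1-(1+M)x_i\bigr)\le2(1+M)(\bar h-x_i).
\]
Replacing each $x_i$ by $\min\{x_i,\bar h\}$ therefore neither decreases $f(x)$ nor increases $\|x\|_q$. Make this replacement, and let $Z=\|x\|_1$ for the new $x$.

Since $\sum_i(x_i+h_i-\bar h)_+\ge Z$, there is $\lambda\ge\bar h$ such that the numbers $z_i'=(x_i+h_i-\lambda)_+$ sum to $Z$. As $x_i\le\lambda$, we have $0\le z'_i\le h_i$. Both $z'$ and $x$ are nonincreasing. Moreover $z_i'\ge x_i$ on the initial segment where $h_i\ge\lambda$, and $z'_i\le x_i$ afterwards. Thus $z'$ majorizes $x$, and concavity gives $\|z'\|_q\le\|x\|_q$.

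On the support of $z'$ we have $h_i=z_i'-x_i+\lambda$, so
\[
2\ip h{z'}-\|z'\|_2^2=\|z'-x\|_2^2-\|x\|_2^2+2\lambda Z\ge2\bar hZ-\|x\|_2^2 .
\]
Hence $Q(h)-Q(h-z')\ge(1+M)(2\bar hZ-\|x\|_2^2)-M(2N\bar hZ-Z^2)=f(x)$.
\end{IEEEproof}

For $0\le\tau\le1$ define
\[
U_\tau=\frac{\sigma\sqrt{1-c^2\tau}}{1-c\tau},\qquad
\eta_\tau=\frac{\sigma(1-c)\sqrt\tau}{1-c\tau}.
\]
These satisfy $(1-\tau)U_\tau^2+\eta_\tau^2=\sigma^2$. Call $\tau$ {\it admissible} if $\eta_\tau\le\epsilon$. The admissible values form an interval $[0,\tau^*]$ with $\tau^*>0$. On this interval put
\begin{equation}\label{F}
F(\tau)=\Bigl(U_\tau+\sqrt{\epsilon^2-\eta_\tau^2}\Bigr)^2+\tau(1-\nu+\nu\tau)U_\tau^2,\qquad \Phi=\max F .
\end{equation}
The function $F$ depends only on $\nu,\epsilon,\sigma$, and $F(0)=\Sigma^2$.

\begin{lemma}\label{geom}
Let $a,p,b$ be vectors with $a\perp p$, $\|p\|_2\le\epsilon$ and $\|a+p-b\|_2=\sigma$. Write
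\begin{equation}\label{names}
\begin{gathered}
U=\|a\|_2,\quad \eta=\|p\|_2,\quad B=\|b\|_2,\quad \omega=\sqrt{\epsilon^2-\eta^2},\\
P=\ip{a+p}b,\qquad \Gamma=2P-B^2=U^2+\eta^2-\sigma^2 .
\end{gathered}
\end{equation}
Suppose that $P\ge B^2$, and that $X\in[0,U]$ and $s\in[0,B]$ satisfy $\ip ab\le cXs$ and $Xs\le P$. Then
\begin{equation}\label{geombound}
(1-\nu)(U^2+B^2)+\nu(X^2+s^2)+2\omega U+\omega^2\le\Phi .
\end{equation}
\end{lemma}
\begin{IEEEproof}
We have $B^2\le P\le\Gamma\le U^2$. If $b=0$, then $U\le\sigma$ and the left side is at most $\Sigma^2$. Otherwise put $\tau=\Gamma/U^2\in(0,1]$ and $c'=\ip ab/P\le c$. The Cauchy--Schwarz inequality, applied to $p$ and the part of $b$ orthogonal to $a$, gives
\begin{equation}\label{CS}
(1-c')^2P^2=\ip pb^2\le\eta^2\bigl(B^2-c'^2P^2/U^2\bigr).
\end{equation}
Since $P^2-B^2\Gamma=(P-B^2)^2\ge0$, it follows that $\tau U^2(1-c')^2\le\eta^2(1-c'^2\tau)$. In particular $c'^2\tau<1$. The function $t\mapsto(1-t)^2/(1-t^2\tau)$ decreases on $(-\tau^{-1/2},1)$, so
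\[
\sigma^2=(1-\tau)U^2+\eta^2\ge U^2\Bigl(1-\tau+\frac{\tau(1-c)^2}{1-c^2\tau}\Bigr)=U^2\,\frac{(1-c\tau)^2}{1-c^2\tau}.
\]
Thus $U\le U_\tau$, and then $\eta\ge\eta_\tau$, so $\tau$ is admissible. Because $X,s\le U$, we have $X^2+s^2\le U^2+X^2s^2/U^2\le(1+\tau^2)U^2$. Also $B^2\le\tau U^2$. The left side of \eqref{geombound} is therefore at most $(U+\omega)^2+\tau(1-\nu+\nu\tau)U^2\le F(\tau)$.
\end{IEEEproof}

\begin{lemma}\label{phi}
If \eqref{R} holds, then $\Phi=\Sigma^2$. If \eqref{R} fails, then $F'(0)>0$.
\end{lemma}
\begin{IEEEproof}
Differentiation gives $F'(0)=\sigma[\epsilon+(2-\nu)\sigma-(1-c)^2\Sigma^2/\epsilon]$, which proves the second claim.

For the first, scale so that $\Sigma=1$. Then \eqref{R} reads $(1-c)^2\ge\epsilon(1+(1-\nu)\sigma)$. Write $U=U_\tau$, $\eta=\eta_\tau$, $\omega=\sqrt{\epsilon^2-\eta^2}$ and $\Gamma=\tau U^2=U^2+\eta^2-\sigma^2$. We have $\eta^2\ge(1-c)^2\Gamma\ge\epsilon(1+(1-\nu)\sigma)\Gamma$. Hence
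\[
(U+\omega)^2+\frac{(\epsilon U-\sigma\omega)^2}{\sigma\epsilon}
=\frac{U^2}\sigma+\frac{\omega^2}\epsilon
=1+\frac\Gamma\sigma-\frac{\eta^2}{\sigma\epsilon}\le1-(1-\nu)\Gamma .
\]
Also $\epsilon^2U^2-\sigma^2\omega^2=\epsilon^2\Gamma+(\sigma-\epsilon)\eta^2\ge\sigma\epsilon\Gamma$. Thus $\sigma\omega\le\epsilon U$ and $\epsilon U-\sigma\omega\ge\sigma\Gamma/(2U)$. It follows that
\[
F(\tau)=(U+\omega)^2+(1-\nu)\Gamma+\frac{\nu\Gamma^2}{U^2}\le1+\Bigl(\nu-\frac{\sigma}{4\epsilon}\Bigr)\frac{\Gamma^2}{U^2}.
\]
Finally $\epsilon\le(1-c)^2=(1-2\nu)^2/(1-\nu)^2\le1-2\nu$. Since $\epsilon\le1/2$, this gives $\sigma\ge2\nu\ge4\nu\epsilon$, and $F(\tau)\le1$.
\end{IEEEproof}

The last lemma will be used to identify global solutions in examples.

\begin{lemma}\label{scalar}
For real $v$, $|v|^q\ge1+q(v-1)-(v-1)^2$ and $|v|^q\ge|v|-v^2$.
\end{lemma}
\begin{IEEEproof}
The weighted arithmetic--geometric mean inequality gives $|v|^q\ge(2-q)|v|-(1-q)v^2$. Both claims follow, since $(2-q)v-(1-q)v^2=1+q(v-1)-(1-q)(v-1)^2$.
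\end{IEEEproof}

\section{Main results and their analysis}
We first prove the recovery bounds. We then show in what sense they are optimal, and finally discuss the choice of $q$.

\subsection{Main results}
Global optimality enters through the following observation.

\begin{lemma}\label{opt}
Let $x^*\ne0$ solve \eqref{Pq}. If $\|x\|_q\le\|x^*\|_q$, then $\|y-Ax\|_2\ge\sigma$, with strict inequality if $\|x\|_q<\|x^*\|_q$. In particular $\|y-Ax^*\|_2=\sigma$.
\end{lemma}
\begin{IEEEproof}
A point with smaller objective value is infeasible. Apply this to $tx$ and let $t\uparrow1$.
\end{IEEEproof}

For $0\le\eta\le\sigma$ put $\zeta(\eta)=\sigma-\sqrt{\sigma^2-\eta^2}$.

\begin{theorem}\label{main}
Let $0<q\le1$, $N<(1+1/M)/2$ and $\sigma\ge\epsilon>0$. Then
\begin{equation}\label{general}
\frac{\epsilon+\sigma}{\sqrt d}\le W_q\le\min\Bigl\{\frac{\sqrt d\,(\epsilon+\sigma)}{\Delta},\ \frac{2(\epsilon+\sigma)}{\sqrt\Delta}+\frac{q\sqrt{1+M}\,\zeta(\epsilon)}{\Delta}\Bigr\}.
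\end{equation}
If \eqref{R} holds, then $W_q=(\epsilon+\sigma)/\sqrt d$, and this value is attained.
\end{theorem}
\begin{IEEEproof}
{\it Step 1: decomposition.} Let $e=x^*-x_0$ and $z=x^*_{\mathcal S^c}$. Then $\|Ae\|_2\le\Sigma$. If $z=0$, Lemma \ref{coh} gives $\|e\|_2\le\Sigma/\sqrt d$, which implies all the upper bounds. Assume $z\ne0$ and write
\[
y-Ax^*_{\mathcal S}=a+p,\qquad a=Ah,\qquad b=Az,
\]
where $h$ is supported on $\mathcal S$ and $p$ is orthogonal to the columns indexed by $\mathcal S$. We use the notation \eqref{names}. From $w=A(e_{\mathcal S}+h)+p$ we get $\eta\le\epsilon$ and $\sqrt d\,\|e_{\mathcal S}+h\|_2\le\omega$. Put
\[
X=\sqrt{d/N}\,\|h\|_1,\qquad s=\sqrt{d/N}\,\|z\|_1,\qquad V=d\|z\|_2^2,\qquad k=s^2/V .
\]
Then $Q(z)=(1+c)V-cs^2$, and likewise for $h$. Lemma \ref{coh} and the disjointness of the supports give
\begin{equation}\label{basic}
X^2\le d\|h\|_2^2\le(1-\nu)U^2+\nu X^2,\qquad V\le(1-\nu)B^2+\nu s^2,\qquad \ip ab\le cXs .
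\end{equation}
In particular $X\le\sqrt d\,\|h\|_2\le U$, and
\begin{equation}\label{err}
d\|e\|_2^2\le d\|h\|_2^2+2\omega U+\omega^2+V .
\end{equation}
By \eqref{basic}, the right side of \eqref{err} is at most the left side of \eqref{geombound}.

Lemma \ref{opt} gives $\|a+p-b\|_2=\sigma$. Applied to $x^*-tz$ with $t\downarrow0$, it gives $\ip{a+p-b}b\ge0$, that is, $P\ge B^2$. For $z'$ supported on $\mathcal S$ we have $\|x^*_{\mathcal S}+z'\|_q^q\le\|x^*_{\mathcal S}\|_q^q+\|z'\|_q^q$, so the same lemma yields
\begin{equation}\label{comp}
\|z'\|_q\le\|z\|_q\quad\Longrightarrow\quad\|A(h-z')\|_2^2+\eta^2\ge\sigma^2 .
\end{equation}
The conclusion is strict if the hypothesis is strict. The choice $z'=0$ shows that $h\ne0$.

{\it Step 2: the case $k\le1$.} Here $B^2\ge Q(z)\ge s^2$. We claim that $P\ge Xs$. If $s\ge X$, this follows from $P\ge B^2$. If $s<X$, take $z'$ from Lemma \ref{exchange}. By \eqref{comp} and Lemma \ref{coh},
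\[
2P-B^2=\Gamma\ge\|Ah\|_2^2-\|A(h-z')\|_2^2\ge2Xs-Q(z)\ge2Xs-B^2,
\]
which proves the claim. Lemma \ref{geom} now applies. In addition, $\|e\|_1\le\sqrt N(\|e_{\mathcal S}\|_2+\|z\|_2)\le\sqrt{2N}\|e\|_2$, so $Q(e)\ge\Delta\|e\|_2^2$. We obtain
\begin{equation}\label{caseone}
d\|e\|_2^2\le\Phi\qquad\text{and}\qquad\|e\|_2\le\Sigma/\sqrt\Delta .
\end{equation}
With $\Delta\le d$ and Lemma \ref{phi}, this proves all the upper bounds when $k\le1$.

{\it Step 3: the case $k>1$.} Put $\rho=1/q-1$. H\"older's inequality gives
\[
\|z\|_q\ge(\|z\|_1^2/\|z\|_2^2)^\rho\|z\|_1=(kN)^\rho\|z\|_1,\qquad\|h\|_q\le N^\rho\|h\|_1 .
\]
Let $t_0=k^\rho s/X$. For $0\le t<t_0$, the choice $z'=th$ in \eqref{comp} gives $(1-t)^2U^2>\sigma^2-\eta^2\ge0$. Hence $t_0\le1$ and
\[
U\ge t_0U+\sqrt{\sigma^2-\eta^2}\ge k^\rho s+\sqrt{\sigma^2-\eta^2}.
\]
On the other hand, $\beta=\ip ab/U$ satisfies $\beta\le cs$, and $U-\beta=\ip{a+p-b}{a/U}\le\sigma$. Together with \eqref{err}, these facts give
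\begin{equation}\label{casetwo}
U\le\sigma+cs,\qquad(k^\rho-c)s\le\zeta(\eta),\qquad d\|e\|_2^2\le(\sigma+\omega+cs)^2+s^2 .
\end{equation}

Put $\xi=\epsilon-\omega\in[0,\epsilon]$ and $\lambda=\epsilon/(\sigma(1-c))$. Since
\[
\zeta(\eta)=\frac{\eta^2}{\sigma(1+\sqrt{1-\eta^2/\sigma^2})}\le\frac{\eta^2}{\sigma(1+\sqrt{1-\eta^2/\epsilon^2})}=\frac{\epsilon\xi}\sigma,
\]
we have $s\le\lambda\xi$. The function $(\Sigma-\xi+c\lambda\xi)^2+\lambda^2\xi^2$ is convex in $\xi$, so
\[
d\|e\|_2^2\le\max\{\Sigma^2,\ (\sigma+c\lambda\epsilon)^2+\lambda^2\epsilon^2\}.
\]
The second entry is at most $(\sigma^2+\epsilon^2)/(1-c)^2$. This proves the first upper bound in \eqref{general}.

Suppose that \eqref{R} holds, and scale so that $\Sigma=1$. Then $1-c\ge\sqrt\epsilon$ and $\epsilon\le1/2$. Hence $\lambda^2\le\epsilon/\sigma^2\le2$ and $c\lambda\le\sqrt\epsilon/(1+\sqrt\epsilon)\le\sqrt2-1$. The second entry is then at most
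\[
\sigma^2+\epsilon^2+(2\sqrt2-2)\sigma\epsilon+(4-2\sqrt2)\epsilon^2\le\Sigma^2 .
\]
Thus \eqref{R} implies $\|e\|_2\le\Sigma/\sqrt d$.

We turn to the bound that depends on $q$, and no longer assume \eqref{R}. If $\beta\ge0$, then $B^2\le\beta^2+\|a-b\|_2^2$. If $\beta<0$, then $B\le\|a-b\|_2$. In both cases $B^2\le c^2s^2+\Sigma^2$. As $(1-\nu)c^2+\nu=c$, \eqref{basic} gives $1/k\le c+(1-\nu)\Sigma^2/s^2$. Insert this and $k^\rho\ge1+\rho(1-1/k)$ into \eqref{casetwo}, and multiply by $qs$:
\[
(1-c)s^2-q\zeta(\epsilon)s-(1-q)(1-\nu)\Sigma^2\le0 .
\]
Therefore $s\le q\zeta(\epsilon)/(1-c)+\Sigma/\sqrt{1-c^2}$. By \eqref{casetwo},
\begin{equation}\label{linear}
\sqrt d\,\|e\|_2\le\Sigma+\sqrt{1+c}\;s ,
\end{equation}
and the second upper bound in \eqref{general} follows.

{\it Step 4: the lower bound.} Take $N$ columns with Gram matrix $(1+M)I-M\one\one^T$, and let $u$ be the unit vector $A\one/\sqrt{Nd}$. For $t>0$ put
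\[
\hat x=t\one,\qquad y=A\hat x+\sigma u,\qquad x_0=\hat x+\Sigma\one/\sqrt{Nd}.
\]
Then $w=-\epsilon u$, and $\hat x$ is feasible. If $\hat x+v$ is feasible, then $d\|v\|_2^2\le\|Av\|_2^2\le2\sigma\sqrt{d/N}\sum_iv_i$. By Lemma \ref{scalar},
\[
\|\hat x+v\|_q^q\ge t^q\Bigl(N+\frac qt\sum_iv_i-\frac{\|v\|_2^2}{t^2}\Bigr)\ge Nt^q
\]
as soon as $t\ge2\sigma/(q\sqrt{Nd})$. For such $t$, the point $\hat x$ is a global solution with error $\Sigma/\sqrt d$.
\end{IEEEproof}

The dictionaries in Step 4 and below can be made overcomplete by appending large regular simplices in orthogonal subspaces. Global solutions vanish on the added columns.

For fixed $\nu$, condition \eqref{R} is most restrictive at $\sigma=\epsilon$, where it reads $\nu^3+11\nu^2-9\nu+1\ge0$. It thus holds for all $\sigma\ge\epsilon$ when $\nu\le0.1329$. Its right side is at most $2\epsilon\Sigma$, so it also holds for every $\nu<1/2$ when $\sigma\ge2\epsilon(d/\Delta)^2$.

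For example, let $M=0.01$ and $N=13$. The exact constant is $C\approx1.07$ for all $q\in(0,1]$. The $\ell_1$ constants of \cite{DET} and \cite{LC} are about $1.43$ and $2.00$, and even the $\ell_0$ constant of \cite{DET} is about $1.15$. On the whole range, \eqref{general} improves the constant of \cite{LC} by a factor of at least $\sqrt2$. No value of $\gamma$ brings the constant of \cite{DYD} below $d^{-1/2}$. Indeed, $\|e\|_q\le2^{1/q}\|e_{\mathcal S}\|_q\le2^{1/q}N^{1/q-1}\|e\|_1$ forces $4^{1/q}\gamma^{2-2/q}\ge1$ when $e\neq0$.

\subsection{On the sharpness of condition \eqref{R} and of the bound \eqref{general}}
The next theorem describes what happens when \eqref{R} fails. For $0\le K\le N$ put $d_K=1-(K-1)M$ and $\tau_K=Kd/(Nd_K)$. These numbers increase from $0$ to $1$ in steps of at most $2/N$.

\begin{theorem}\label{small}
Fix $\nu\in(0,1/2)$ and $\sigma\ge\epsilon>0$, and let $M=\nu/(N-\nu)$.

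(a) If \eqref{R} fails, then $W_q>(\epsilon+\sigma)/\sqrt d$ for all sufficiently large $N$ and all $q\le1/2$.

(b) For every $N$,
\[
\max_{K:\,\tau_K\le\tau^*}F(\tau_K)\le\liminf_{q\to0}dW_q^2\le\limsup_{q\to0}dW_q^2\le\Phi .
\]
Hence the lower and upper limits of $W_q$ as $q\to0$ both tend to $\sqrt{\Phi/(1-\nu)}$ as $N\to\infty$.
\end{theorem}
\begin{IEEEproof}
Let $K\ge1$ with $\tau=\tau_K$ admissible. Take disjoint index sets $\mathcal S,\mathcal T$ of sizes $N,K$ and put $\chi=\one_{\mathcal S}-\one_{\mathcal T}$. Let $A$ have the positive definite Gram matrix $(1+M)I-M\chi\chi^T$. Choose $y$ in the range of $A$ with $A^Ty=d_K\one$, and put
\[
\hat x=\one_{\mathcal T},\qquad h=(d_K/d)\one_{\mathcal S},\qquad a=Ah,\qquad p=y-a,\qquad b=A\hat x .
\]
Direct computation gives $p\perp a$, $U^2=Nd_K^2/d$, $P=B^2=Kd_K=\tau U^2$ and $\ip ab=cP$. By symmetry $y$ lies in the span of $a$ and $b$, so \eqref{CS} is an equality with $c'=c$.

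Multiply $y,\hat x,h$ by the common factor that makes $\|y-A\hat x\|_2=\sigma$. The computation in Lemma \ref{geom} then gives $U=U_\tau$ and $\eta=\eta_\tau$. Take $x_0=h+\omega\one_{\mathcal S}/\sqrt{Nd}$. The noise has norm $\epsilon$. Since $d/d_K=1-\nu+\nu\tau$, we find
\[
d\|\hat x-x_0\|_2^2=(U+\omega)^2+\tau U^2d/d_K=F(\tau_K).
\]

It remains to decide whether $\hat x$ is a global solution, and this can be done before scaling. We have
\[
\|y\|_2^2-\|y-Ax\|_2^2\le J(x):=2d_K\|x\|_1-Q(x),
\]
and both sides equal $Kd_K$ at $\hat x$. So $\hat x$ is a global solution unless some $x$ satisfies
\begin{equation}\label{bad}
\|x\|_q^q<K\qquad\text{and}\qquad J(x)\ge Kd_K .
\end{equation}

(a) Let $K=1$, $q\le1/2$ and $M<1/8$. If $\|x\|_q<1$, then $\sum_i|x_i|^{1/2}<1$. Write $\|x\|_\infty=t^2$ with $0\le t<1$, and $r=\|x\|_1-t^2$. Then
\[
r\le(1-t)\min\{t,1-t\}\le\tfrac49(1-t^2)^2,\qquad Q(x)\ge t^4-2Mr .
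\]
Hence $J(x)\le1-(1-t^2)^2+2(1+M)r<1$, which excludes \eqref{bad}. As $N\to\infty$ we have $M\to0$ and $\tau_1\to0$. Lemma \ref{phi} then gives $F(\tau_1)>\Sigma^2$ for large $N$.

(b) Fix $K$, and suppose that \eqref{bad} has solutions $x$ along a sequence $q\to0$. They are bounded, since $Q(x)\ge\Delta\|x\|_2^2$ on $\mathbb R^{N+K}$. Let $v\in\mathbb R_+^K$ list the $K$ largest moduli of $x$, let $r$ be the sum of the other moduli, and let $D=\|v-\one\|_1$. From $Q(v)\ge d_K\|v\|_2^2$ we get
\[
J(x)\le Kd_K-d_K\|v-\one\|_2^2+O(r),
\]
so $D^2=O(r)$. Each modulus counted in $r$ is below $(K/(K+1))^{1/q}$, so $r\to0$ and $D\to0$. But $r^q<K-\|v\|_q^q\le D$. Thus $0<D^2=O(D^{1/q})$, which is impossible. This proves the lower bound, the case $K=0$ being covered by Theorem \ref{main}.

For the upper bound, by \eqref{caseone} it suffices to treat a sequence of instances from Step 3 with $q\to0$. By \eqref{casetwo} and $B\le U$, the quantities $s,U,B$ are bounded, and $\rho s(1-1/k)\le\epsilon$. Hence $s^2-V\to0$ and $B^2\ge Q(z)=s^2-o(1)$. Apply \eqref{comp} to $z'=th$ with $t=s/X\le t_0\le1$. This gives $\Gamma\ge(2t-t^2)U^2\ge2Xs-s^2$, so $P\ge Xs-o(1)$.

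Place $a,p,b$ isometrically in $\mathbb R^3$. Every limit point of $(a,p,b,X,s)$ satisfies the hypotheses of Lemma \ref{geom}. By \eqref{basic} and \eqref{err}, $\limsup d\|e\|_2^2\le\Phi$. The last assertion follows from the continuity of $F$ and from $d\to1-\nu$.
\end{IEEEproof}

We now keep $q$ fixed and approach the sparsity threshold. The coefficient of $1/\Delta$ in the second upper bound of \eqref{general} turns out to be exact.

\begin{theorem}\label{edge}
Fix $0<q<1$ and $\sigma\ge\epsilon>0$. If $\Delta\to0$ and $N\Delta\to\infty$, then
\[
\Delta\,W_q\ \longrightarrow\ q\bigl(\sigma-\sqrt{\sigma^2-\epsilon^2}\bigr).
\]
\end{theorem}
\begin{IEEEproof}
In this limit $M\to0$, $d\to1/2$, $c\to1$ and $1/N=o(1-c)$. The upper bound follows from \eqref{general}.

For the lower bound, let $K=\lceil N/c\rceil$, and let $\alpha>0$ satisfy $\alpha^2\le1/c-1$. In a plane take $f=\sqrt{d/N}\,(1,0)$ and $f'=c\sqrt{d/N}\,(1,\alpha)$. The dictionary has $N$ columns $f+g_i$ $(i\in\mathcal S)$ and $K$ columns $f'+g_j'$ $(j\in\mathcal T)$. Here $(g_i)$ and $(g'_j)$ are centered regular simplices, orthogonal to each other and to the plane, and scaled to give unit columns. Inner products of distinct columns equal $-M$ within $\mathcal S$ and $M$ between the blocks. Within $\mathcal T$ they equal $(K\|f'\|_2^2-1)/(K-1)$. This number lies in $[-M,M]$, because $cM\le\|f'\|_2^2\le M$ and $KM(1+c)\ge1+M$.

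For $U>0$ let $y=(U,\epsilon)$ in the plane, $t=U/\sqrt{Nd}$ and $x_0=t\one_{\mathcal S}$. Then $w=(0,\epsilon)$. For $x=tv$ put
\[
\mu=\frac1N\sum_{\mathcal S}v_i,\qquad\mu'=\frac cN\sum_{\mathcal T}v_j,
\]
and let $R$ be the sum of the squared deviations of the entries of $v$ from their block means. Then
\begin{equation}\label{res}
\|y-Ax\|_2^2\ge U^2(1-\mu-\mu')^2+(\epsilon-U\alpha\mu')^2+(1-M)t^2R,
\end{equation}
with equality if $R=0$.

Write $\zeta=\zeta(\epsilon)$ and fix $q'\in(0,q)$. Choose $U=q'\zeta/(1-c)$ and $\alpha=\epsilon/(U-\sigma)$. Since $\alpha=O(1-c)$, this choice is eventually allowed. The vector $v$ that vanishes on $\mathcal S$ and is constant on $\mathcal T$ with $\mu'=1-\sigma/U$ gives a feasible point. Therefore any global solution $x^*=tv$ satisfies
\begin{equation}\label{cost}
\frac{\|v\|_q^q}N\le\Bigl(\frac KN\Bigr)^{1-q}c^{-q}\Bigl(1-\frac\sigma U\Bigr)^q=1+\frac{q'\zeta-q\sigma+o(1)}U .
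\end{equation}
By \eqref{res}, it also satisfies $R/N=O(U^{-2})$, $\mu+\mu'=1+O(U^{-1})$ and $\mu'=O(1)$. Subadditivity of $|\cdot|^q$ and H\"older's inequality then give $\|v\|_q^q/N=|\mu|^q+|\mu'|^q+o(1)$. As $q<1$, the only possible limit points of $(\mu,\mu')$ are $(1,0)$ and $(0,1)$.

Suppose that $(\mu,\mu')\to(1,0)$ along a subsequence. Then \eqref{res} gives $U(1-\mu-\mu')\le\sqrt{\sigma^2-\epsilon^2}+o(1)$. Apply the first inequality of Lemma \ref{scalar} on $\mathcal S$ and the second on $\mathcal T$. Since $\mu'\to0$ and $q<1$, we eventually have
\begin{align*}
\|v\|_q^q/N&\ge1+q(\mu-1)+|\mu'|-O(\mu'^2+U^{-2})\\
&\ge1+q(\mu+\mu'-1)-O(U^{-2})\ \ge\ 1+\frac{q\zeta-q\sigma-o(1)}U .
\end{align*}
This contradicts \eqref{cost}. Hence $(\mu,\mu')\to(0,1)$, and
\[
\|x^*-x_0\|_2^2\ge(2-o(1))Nt^2=(4-o(1))U^2.
\]
Since $2\Delta U=2dq'\zeta\to q'\zeta$, letting $q'\uparrow q$ completes the proof.
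\end{IEEEproof}

\subsection{On the choice of the exponent $q$}
We return to the question, raised in \cite{DYD}, of whether the non-convex model has the smaller worst-case error. For the comparison near the threshold we need the corresponding value for $q=1$. Put
\[
q_*=\max_{0\le v<1}\frac{v(1-v)}{\sqrt{1-v^2}}=\Bigl(\frac{\sqrt5-1}2\Bigr)^{5/2}=0.3002\ldots
\]

\begin{lemma}\label{lone}
If $\sigma=\epsilon$, $\Delta\to0$ and $N\Delta\to\infty$, then $\Delta W_1\to q_*\epsilon$.
\end{lemma}
\begin{IEEEproof}
By \eqref{caseone}, only Step 3 matters for the upper bound. On the segment from $x^*$ to $x^*_{\mathcal S}+t_0h$, the $\ell_1$ norm is at most $\|x^*\|_1$. By Lemma \ref{opt}, the residual $r=a+p-b$ thus satisfies $\ip r{t_0a-b}\le0$. Write $r=r_1a/U+r_\perp$ with $r_\perp\perp a$ and $\|r_\perp\|_2=v\epsilon$. We have $r_1=U-\beta\ge t_0U-\beta\ge(1-c)s>0$. Hence $r_1=\epsilon\sqrt{1-v^2}$ and
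\[
r_1(1-c)s\le r_1(t_0U-\beta)\le\ip{r_\perp}{p-r_\perp}\le\epsilon^2v(1-v).
\]
So $s\le q_*\epsilon/(1-c)$, and \eqref{linear} gives the upper bound.

Conversely, let $v$ attain $q_*$, and put $r=(r_1,r_2)=\epsilon(\sqrt{1-v^2},v)$ and $s=q_*\epsilon/(1-c)$. Use the construction of Theorem \ref{edge} with $U=cs+r_1$ and $\alpha=\epsilon(1-v)/(cs)$. Let $\hat x$ vanish on $\mathcal S$ and be constant on $\mathcal T$ with $U\mu'=cs$. Its residual is $r$, and $\ip r{f'}=\ip rf>0$. So $A^Tr$ is a positive multiple of $\one$, which is a subgradient of the $\ell_1$ norm at $\hat x$. Thus $\hat x$ solves the convex problem. Its error is $(2+o(1))U=(q_*\epsilon+o(1))/\Delta$.
\end{IEEEproof}

{\bf Case 1:} condition \eqref{R} holds. Then $W_q=W_1$ for all $q\in(0,1]$, so the choice of $q$ has no effect on the worst-case error.

{\bf Case 2:} $\sigma=\epsilon$, $\Delta\to0$ and $N\Delta\to\infty$. Theorem \ref{edge} and Lemma \ref{lone} give $W_q/W_1\to q/q_*$ for each fixed $q<1$. The non-convex model is better for $q<q_*$ and worse for $q_*<q<1$. For instance, at $q=1/2$ its worst-case error is about $1.67$ times that of the $\ell_1$ model.

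\section{Conclusion}
We have bounded the error of the noise-aware $\ell_q$ model on the whole range $N<(1+1/M)/2$, without any parameter that depends on the unknown error. Under \eqref{R}, the worst-case error is exactly $(\epsilon+\sigma)/\sqrt{1-(N-1)M}$ for every $q\in(0,1]$, and this condition is sharp for $q\le1/2$ and large $N$. We have also found the exact asymptotics for small $q$ and near the threshold. The latter show that a non-convex objective can either lower or raise the worst-case error.

Two questions are left open. We have not found $W_q$ for fixed $q$ and $\Delta$ when \eqref{R} fails. Nor have we found the largest region in which \eqref{oracle} holds for a given $q\in(1/2,1)$.

\end{document}
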